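\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\dif}{\mathrm{d}}

\title{Error Bounds for Diffusion-Based Posterior Sampling:\\
A Short Proof by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are common priors for Bayesian inverse problems, and weighted
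particles can be used to sample the resulting posteriors. For one such sampler,
Chen, Ren, Min, Ying and Izzo bounded the total variation error in terms of the
score error and the initialization error, and proved convergence as the number
of particles grows. We give short proofs of both theorems. The weight equations
can be solved explicitly, so the only nonlinearity in the sampler is one final
normalization. A three-line lemma on normalization then controls both Bayes'
rule and the initialization error, and the rest of the bound is the energy of a
single Girsanov drift. The argument uses no PDE estimate, maximum principle or
Gr\"onwall inequality, and it improves both constants. We also show that the
initialization constant can be infinite without a boundedness assumption that
the original proof uses and the original statement omits.
\end{abstract}

\section{Introduction}

In an inverse problem, an unknown $x$ must be inferred from a noisy measurement
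$y$. The Bayesian answer is the posterior, that is, a prior reweighted by the
likelihood \citep{stuart}. When the prior is a pre-trained diffusion model, the
posterior can be sampled by guiding the reverse diffusion and correcting the
guidance with particle weights \citep{wu,skreta}. The Approximation-Free
Diffusion Posterior Sampler (AFDPS) of \citet{afdps} is a method of this kind.
We call their paper the \emph{source}. Its main result, Theorem~4.1, bounds the
total variation (TV) error of the sampler by
\[
C^{(2)}_y\sqrt{\frac{m_2^2}{T^2}+T^2\epsilon_s^2}+C^{(3)}_{y,T}\,\epsilon_I ,
\]
where $m_2^2$ bounds the second moment of the prior, $T$ is the time horizon,
$\epsilon_s$ is the score error and $\epsilon_I$ is the initialization error.
Its Theorem~4.2 gives convergence in the many-particle limit. Guarantees of
this type have been approached in two ways (see also
Appendix~\ref{app:related}).

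\begin{enumerate}
\item \emph{Propagating errors through time.} The source differentiates a
relative entropy along two Fokker--Planck equations, and proves stability of a
nonlinear PDE by Duhamel's formula, a maximum principle and Gr\"onwall's
inequality. Three more Gr\"onwall arguments give the particle limit. Later
analyses of related samplers also track the growth of local errors
\citep{strasman,fluxlite}.

\item \emph{Comparing laws of whole paths.} Girsanov's theorem gives error
bounds for unconditional diffusion models \citep{chewi}, and \citet{urge} use
it to construct path weights that they relate to those of AFDPS.
\end{enumerate}

We follow the second route. The tools are classical. The simplification comes
from solving the dynamics first, after which the sources of error can be
treated in pairs.

\paragraph{Our Contributions.}
\begin{itemize}
\item We deduce the error bound from \textbf{two estimates}. One,
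Lemma~\ref{lem:norm}, replaces both the prior-to-posterior computation and the
entire PDE stability argument. The other, Lemma~\ref{lem:energy}, produces both
terms under the square root from one change of measure. The constant
$C^{(2)}_y$ is halved, and $C^{(3)}_{y,T}$ drops from $e^{3B_yT^2/2}$ to
$e^{B_yT^2}$.
\item We obtain the many-particle limit from the fact that the ensemble is an
\textbf{i.i.d.\ sample whose weights are divided by one common scalar}. No
bound or Lipschitz condition on the reweighting function is needed.
\item We show by a \textbf{Gaussian example} that the three assumptions listed
in the source's Theorem~4.1 do not make $C^{(3)}_{y,T}$ finite. The source's
proof also invokes its Assumption~4.4. We prove finiteness under that
assumption and in two further cases.
\end{itemize}

\section{Preliminaries}

\subsection{The Bayesian Inverse Problem}

Fix the observation $y$. Let $p_0$ be the prior on $\R^n$ and let
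$\mu(x)=-\log p(y|x)$. The target is
\[
q_y(\dif x)=Z_y^{-1}e^{-\mu(x)}p_0(\dif x),\qquad Z_y=\int e^{-\mu}\,\dif p_0 .
\]

\subsection{The Diffusion Prior}

Both theorems concern the EDM model \citep{karras} with $s(t)=1$ and
$\sigma(t)=t$, whose noised priors are $p_\sigma=p_0*\gN(0,\sigma^2I_n)$. Time
$t\in[0,T]$ runs from noise to data. Put
\[
S(x,t)=\nabla\log p_{T-t}(x),\qquad V(t)^2=2(T-t),\qquad\text{so that}\quad
\int_0^TV^2\,\dif t=T^2 .
\]
(The source writes this coefficient in forward time, as $2t$. The integral is
the same.) With $\phi$ denoting the trained score, the \emph{exact} and
\emph{learned} reverse processes are
\begin{align}
\dif z_t&=V^2S(z_t,t)\,\dif t+V\dif w_t, & z_0&\sim p_T,\label{eq:exact}\\
\dif\hat x_t&=V^2\phi(\hat x_t,t)\,\dif t+V\dif w_t,
& \hat x_0&\sim\gN(0,T^2I_n).\label{eq:learned}
\end{align}
Then $z_T\sim p_0$. The law $\hat p$ of $\hat x_T$ is the learned prior.

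\section{Methodology}\label{sec:method}

We recall the sampler and then solve it. Proofs are in
Appendix~\ref{app:method}.

\subsection{Outline of the Sampler}

Fix a schedule $\alpha:[0,T]\to[0,1]$ with $\alpha_T=1$.

\paragraph{Stage I: Initialization.}
The ideal initial law is $\pi\propto e^{-\alpha_0\mu}\,\gN(0,T^2I_n)$. The
sampler starts from a law $\nu$ with $\TV(\nu,\pi)\le\epsilon_I$.

\paragraph{Stage II: Guidance and reweighting.}
Define the reweighting function
\begin{equation}\label{eq:W}
W(x,t)=\tfrac12V^2\big(\alpha_t^2|\nabla\mu|^2-\alpha_t\Delta\mu\big)
-\alpha_tV^2\phi\cdot\nabla\mu-\alpha_t'\mu .
\end{equation}
A particle starts at $x_0\sim\nu$ with weight $\beta_0=1$, and follows
\begin{align}
\dif x_t&=V^2(\phi-\alpha_t\nabla\mu)(x_t,t)\,\dif t+V\dif w_t,
\label{eq:guided}\\
\dif\beta_t&=\big(W(x_t,t)-c_t\big)\beta_t\,\dif t,\qquad
c_t=\langle\beta_tW(x_t,t)\rangle .\label{eq:weight}
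\end{align}
For the \emph{single particle}, $\langle\cdot\rangle$ is the expectation. We
write $\gamma_t$ for the law of $(x_t,\beta_t)$, and
\[
\hat q_t(A)=\E[\beta_t1_A(x_t)]
\]
for the distribution that it carries. For the \emph{ensemble}, the positions
$x^{(1)},\dots,x^{(N)}$ are independent copies of $x$, and
$\langle\cdot\rangle$ is the average over the $N$ particles. We write
$\gamma^N_t$ for the empirical measure of the pairs
$(x_t^{(i)},\beta_t^{(i)})$.

\paragraph{Regularity.}
The source takes for granted that these objects are well defined. We make this
convention explicit. We take $\mu\in C^2$, $\alpha\in C^1$, and $\phi$ Borel
and locally bounded on $\R^n\times[0,T)$. From every starting point,
\eqref{eq:learned} and \eqref{eq:guided} have strong solutions on $[0,T]$,
pathwise unique up to any stopping time. Finally, the single-particle equation
\eqref{eq:weight} has a solution with $\E\int_0^T|\beta_tW(x_t,t)|\,\dif
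t<\infty$, which is automatic for bounded $W$.

\subsection{The Weighted Particles in Closed Form}

Attach to each path of \eqref{eq:guided} its unnormalized weight
\[
G_t=\exp\int_0^tW(x_r,r)\,\dif r .
\]

\begin{lemma}[Explicit weights]\label{lem:weights}
For the single particle and for the ensemble,
$\beta_t=G_t/\langle G_t\rangle$.
\end{lemma}

The weight $G_t$ undoes the guidance, up to a factor at each end of the path.
Below, $\E_x$ means that the process is started at the point $x$.

\begin{lemma}[Removing the guidance]\label{lem:conj}
For all $x\in\R^n$, $t\in[0,T]$ and Borel $f\ge0$,
\[
\E_x[G_tf(x_t)]
=e^{\alpha_0\mu(x)}\,\E_x\big[e^{-\alpha_t\mu(\hat x_t)}f(\hat x_t)\big].
\]
\end{lemma}

For a nonnegative kernel $K$ and a probability measure $P$, let $\Phi_K(P)$ be
the measure $PK=\int P(\dif x)K(x,\cdot)$ divided by its total mass. We need
two kernels, the sampler and the likelihood:
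\[
K(x,A)=\E_x[G_T1_A(x_T)],\qquad L(x,A)=e^{-\mu(x)}1_A(x).
\]
They satisfy
\begin{equation}\label{eq:three}
\boxed{\ \hat q_T=\Phi_K(\nu),\qquad \Phi_K(\pi)=\Phi_L(\hat p),\qquad
\Phi_L(p_0)=q_y.\ }
\end{equation}
The first identity is Lemma~\ref{lem:weights}. The second is
Lemma~\ref{lem:conj} integrated against $\pi$, because
$e^{\alpha_0\mu}\pi\propto\gN(0,T^2I_n)$. The third is Bayes' rule.

The source describes $\hat q_t$ both as the law carried by the weighted
particle and as the solution of
\begin{equation}\label{eq:pde}
\partial_tq=-\nabla\cdot\big(V^2(\phi-\alpha_t\nabla\mu)q\big)
+\tfrac12V^2\Delta q+\Big(W-\int Wq\Big)q,\qquad q_0=\nu .
\end{equation}
Our estimates do not use this equation. Remark~\ref{rem:pde} reconciles the two
descriptions.

\section{Theoretical Analysis}\label{sec:theory}

Assumptions and theorems are numbered as in the source. Proofs are in
Appendix~\ref{app:theory}.

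\begin{assumption}[Likelihood]\label{a:lik}
$\mu\ge C^{(1)}_y$ on $\R^n$.
\end{assumption}

\begin{assumption}[Second moment]\label{a:mom}
$\int|x|^2\,\dif p_0\le m_2^2$.
\end{assumption}

\begin{assumption}[Score error]\label{a:score}
$\int|\phi(\cdot,t)-S(\cdot,t)|^2\,\dif p_{T-t}\le\epsilon_s^2$ for all
$t\in[0,T)$.
\end{assumption}

\begin{assumption}[Bounded reweighting]\label{a:W}
$|W(x,t)|\le\frac12B_yV(t)^2$ for all $x$ and $t$.
\end{assumption}

The source phrases the last assumption in terms of a function $I$, and applies
it through the identity $W=\frac12V^2I$. We have stated the resulting bound on
$W$ and dropped the requirement that $I$ be Lipschitz.

\begin{theorem}[Error bound for the posterior]\label{thm:main}
Let $\kappa_y=e^{-C^{(1)}_y}/Z_y$, $h(x)=\E_xG_T$ and
$C^{(3)}_{y,T}=\sup h/\pi(h)$. Under
Assumptions~\ref{a:lik}--\ref{a:score},
\[
\TV(\hat q_T,q_y)\le\frac{\kappa_y}{2}
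\sqrt{\frac{m_2^2}{T^2}+T^2\epsilon_s^2}+C^{(3)}_{y,T}\,\epsilon_I ,
\]
with the convention $\infty\cdot0=0$. Under Assumption~\ref{a:W},
$C^{(3)}_{y,T}\le e^{B_yT^2}$. Without it, $C^{(3)}_{y,T}$ is still finite if
$\alpha_0=0$ or if $\mu$ is bounded. In particular, $\epsilon_I=0$ and
$T=\sqrt{m_2/\epsilon_s}$ give
$\TV(\hat q_T,q_y)\le\kappa_y\sqrt{m_2\epsilon_s/2}$.
\end{theorem}

The source's proof yields this bound with $C^{(2)}_y=\kappa_y$ and
$C^{(3)}_{y,T}=e^{3B_yT^2/2}$, so Theorem~\ref{thm:main} contains its result.
We turn to the ensemble.

\begin{theorem}[Many-particle limit]\label{thm:particles}
Let $t\in[0,T]$. If $\gamma_t$ has a finite second moment, then
\[
\lim_{N\to\infty}\E\big[\gW_2^2(\gamma^N_t,\gamma_t)\big]=0 .
\]
\end{theorem}

The moment condition only says that $\gamma_t$ lies in the space on which
$\gW_2$ is a distance. Without it, $\gW_2(\gamma_t^N,\gamma_t)=\infty$ for
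every $N$. The source uses it tacitly when it applies the law of large numbers
in $\gW_2$. Theorem~\ref{thm:particles} needs none of
Assumptions~\ref{a:lik}--\ref{a:W}.

\section{A Gaussian Example}\label{sec:example}

When $\epsilon_I>0$, some condition beyond
Assumptions~\ref{a:lik}--\ref{a:score} is necessary.

\begin{proposition}\label{prop:example}
Let $n=1$, $p_0=\gN(0,1)$, $\mu(x)=x^2/2$, $\alpha\equiv1$ and $\phi=S$, so
that Assumptions~\ref{a:lik}--\ref{a:score} hold with $m_2=1$ and
$\epsilon_s=0$. For every $T>0$ and $\epsilon\in(0,1)$, the supremum of
$\TV(\hat q_T,q_y)$ over initial laws with $\TV(\nu,\pi)\le\epsilon$ equals
$1$.
\end{proposition}

\begin{proof}
Put $\lambda=1/(1+T^2)\in(0,1)$. Started at $x$, the linear equation
\eqref{eq:learned} has terminal law $\gN(\lambda x,1-\lambda)$. By
Lemma~\ref{lem:conj},
\[
K(x,\cdot)=h(x)\,\gN\Big(\frac{\lambda x}{2-\lambda},
\frac{1-\lambda}{2-\lambda}\Big),\qquad
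h(x)=\frac1{\sqrt{2-\lambda}}
\exp\Big[\frac{x^2}2\Big(1-\frac{\lambda^2}{2-\lambda}\Big)\Big].
\]
Take $\nu=(1-\epsilon)\pi+\epsilon\,\mathrm{Unif}[R,R+1]$. Since
$\nu(e^\mu)<\infty$ and $e^{-\mu}W$ is bounded, Lemma~\ref{lem:conj} gives
$\sup_t\E[G_t|W(x_t,t)|]<\infty$, so the regularity conventions hold. As
$R\to\infty$, the contribution of $\pi$ to $\nu K$ keeps a fixed finite mass.
The contribution of the uniform part has mass tending to infinity and, once
normalized, leaves every bounded set. Hence $\hat q_T(A)\to0$ for every bounded
$A$, and $\TV(\hat q_T,q_y)\to1$.
\end{proof}

A bound with finite constants would give
$1\le C^{(2)}_y/T+C^{(3)}_{y,T}\epsilon$ for all $\epsilon\in(0,1)$. This is
false once $T>C^{(2)}_y$.

\section{Discussion and Conclusion}

In continuous time, AFDPS is self-normalized importance sampling for the
posterior of the learned prior. Its error bound follows from the three
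identities \eqref{eq:three}, the Lipschitz continuity of normalization, and one
estimate on the prior.

The same view shows an advantage of annealed schedules. If $\alpha_0=0$, then
Lemma~\ref{lem:conj} gives $\hat q_T=\Phi_L(\hat p^{\,\nu})$, where
$\hat p^{\,\nu}$ is the terminal law of \eqref{eq:learned} started from $\nu$.
Since $\TV(\hat p^{\,\nu},\hat p)\le\epsilon_I$, Lemma~\ref{lem:norm} lets us
replace $C^{(3)}_{y,T}$ by $\kappa_y$, uniformly in $T$. Like the source's
theorems, ours do not cover resampling or time discretization.

\appendix

\section{Related Work, Notation and Standard Facts}

\subsection{Related Work}\label{app:related}

\paragraph{Origin of the ingredients.}
Lemma~\ref{lem:weights} is the usual normalized Feynman--Kac representation
\citep{delmoral}, used for diffusion guidance by \citet{skreta}. The source
mentions it as another way to derive the particle dynamics, but does not use it
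in its error analysis. Lemma~\ref{lem:conj} is Girsanov's formula for a
gradient drift. The closest earlier work is \citet{urge}, who identify the
AFDPS weights with conditioned Girsanov weights.

The centring argument in Lemma~\ref{lem:norm} comes from the stability theory
of Feynman--Kac semigroups \citep{miclo,delmoral}. For Bayes' rule, the
inequality appears with an extra factor $2$ in \citet[Theorem~8]{sprungk} and
\citet[Theorem~4.1]{purohit}.

The relation between entropy and drift energy goes back to \citet{follmer}; see
also \citet{lehec}. Its use for diffusion models, with stopping in place of
Novikov's condition, follows \citet{chewi}. \citet{yang} also remove the
stopping by a coupling. In Lemma~\ref{lem:energy} we add an auxiliary time
interval, which turns the mismatch between $p_T$ and the Gaussian into part of
the drift. This device is in the spirit of the F\"ollmer process, which also
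starts from a point. It removes the separate estimate for the forward process
and the chain rule for relative entropy that the usual Girsanov proof needs.

\paragraph{Comparison with other proofs.}
We know of no proof of the two theorems other than the source's.
\citet{strasman} treat discretized samplers with resampling under a
dissipativity condition on the learned score. \citet{fluxlite} treat finite
state spaces. \citet{coste} give sharp Wasserstein rates for the weighted
empirical measure of importance sampling, whereas
Theorem~\ref{thm:particles} concerns the joint law of position and weight. The
table matches the source's steps with ours.

\begin{center}\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.52\linewidth}p{0.22\linewidth}@{}}
\toprule
Step & Source (its numbering) & This paper\\
\midrule
Identifying the flow & PDEs for the unnormalized, normalized and joint laws
(Lemmas B.1, B.2, B.4) & Lemmas~\ref{lem:weights} and~\ref{lem:conj}\\
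Score error & Entropy derivative along two PDEs (Lemma C.1)
& Lemma~\ref{lem:energy}\\
Gaussian start & A cited estimate (Lemma C.2) & the same drift\\
Prior to posterior & Comparison of normalizing constants
& Lemma~\ref{lem:norm}\\
Initialization error & Duhamel's formula, duality, maximum principle,
Gr\"onwall (Section C.1.2) & the same lemma\\
Particle limit & Kantorovich duality and three Gr\"onwall arguments
(Section C.2) & one rescaling\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Notation and Standard Facts}

We write $P(f)=\int f\,\dif P$ and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, so that
$|P(f)-Q(f)|\le(\sup f-\inf f)\,\TV(P,Q)$. Besides It\^o's formula and
Pinsker's inequality $\TV\le\sqrt{\KL/2}$, we use three standard results.

\begin{description}
\item[Girsanov's theorem] \citep[Section~3.5]{ks}. Let $w$ be a Brownian motion
under $\PP$, and let $u$ be progressively measurable with $\int|u|^2\dif t$
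bounded by a constant. Then
$\dif\PP'=\exp(\int u\cdot\dif w-\frac12\int|u|^2\dif t)\,\dif\PP$ is a
probability measure that agrees with $\PP$ on the initial $\sigma$-field, and
$\dif w'=\dif w-u\,\dif t$ defines a Brownian motion under $\PP'$. The
log-density equals $\int u\cdot\dif w'+\frac12\int|u|^2\dif t$, so
$\KL(\PP'\|\PP)=\frac12\E'\int|u|^2\dif t$.

\item[Time reversal] \citep{anderson,hp}. The solution of \eqref{eq:exact}
extends continuously to $[0,T]$ and satisfies $z_t\sim p_{T-t}$. Since $S$ is
smooth on $\R^n\times[0,T)$, this solution is strong and is pathwise unique up
to any stopping time.

\item[Law of large numbers.] If $\tilde\gamma^N$ is the empirical measure of
$N$ i.i.d.\ samples from a law $\gamma$ on $\R^d$ with finite second moment,
then $\E\gW_2^2(\tilde\gamma^N,\gamma)\to0$. Indeed, almost surely
$\tilde\gamma^N\to\gamma$ weakly and the second moments converge, which gives
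convergence in $\gW_2$ \citep[Theorem~6.9]{villani}. The bound
$\gW_2^2\le2\tilde\gamma^N(|\cdot|^2)+2\gamma(|\cdot|^2)$ gives uniform
integrability.
\end{description}

\section{Proofs for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Solving \eqref{eq:weight} gives $\beta_t=G_t/a_t$, where
$a_t=\exp\int_0^tc_r\,\dif r$ can be taken out of $\langle\cdot\rangle$. Hence
\[
\langle G_t\rangle=1+\int_0^t\langle G_rW(x_r,r)\rangle\,\dif r
=1+\int_0^ta_rc_r\,\dif r=a_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conj}]
Put $v_r=\alpha_rV(r)\nabla\mu(x_r)$. It\^o's formula along \eqref{eq:guided},
together with \eqref{eq:W}, gives
\[
\dif\big(\alpha_r\mu(x_r)\big)+W(x_r,r)\,\dif r
=v_r\cdot\dif w_r-\tfrac12|v_r|^2\dif r .
\]
So $D_r=G_re^{\alpha_r\mu(x_r)-\alpha_0\mu(x)}$ is the Girsanov density of $v$,
while \eqref{eq:guided} reads
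$\dif x_r=V^2\phi\,\dif r+V(\dif w_r-v_r\dif r)$. Stop $v$ when $|x_r|$ reaches
$R$, so that it is bounded. Under the corresponding measure $\PP'$, the process
$x$ solves \eqref{eq:learned} until that time. By uniqueness, for Borel
$g\ge0$,
\[
\E_x\Big[D_t\,g(x_t);\ \max_{r\le t}|x_r|<R\Big]
=\E_x\Big[g(\hat x_t);\ \max_{r\le t}|\hat x_r|<R\Big].
\]
Let $R\to\infty$ by monotone convergence, and take $g=e^{-\alpha_t\mu}f$.
\end{proof}

\begin{remark}[The PDE description]\label{rem:pde}
Let $\mathcal L_t$ be the generator of \eqref{eq:guided} and let
$f\in C_c^\infty(\R^n)$. By It\^o's formula,
\[
\beta_tf(x_t)-\int_0^t\beta_r\big(\mathcal L_rf+(W-c_r)f\big)(x_r,r)\,\dif r
\]
is a local martingale. On compact subintervals of $[0,T)$ it is dominated by a
multiple of the integrable variable $1+\int_0^T\beta_r|W-c_r|\,\dif r$. Taking
expectations shows that $\hat q_t$ solves \eqref{eq:pde} weakly. It is
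therefore \emph{the} solution whenever \eqref{eq:pde} has only one, as the
source's statement presupposes.

For bounded $W$, uniqueness is immediate in the class on which the source's
stability argument operates. This class consists of probability solutions in
Duhamel form,
\[
q_t(f)=\E f(x_t)+\int_0^tq_r(\overline W_r\,U_{r,t}f)\,\dif r ,
\]
where $U_{r,t}$ is the transition operator of \eqref{eq:guided} and
$\overline W_r=W(\cdot,r)-q_r(W(\cdot,r))$. Substituting this equation into
itself produces the first $k$ terms of the exponential series for
$\E[f(x_t)\exp\int_0^t\overline W_r(x_r)\,\dif r]$, with remainder at most
$\|f\|_\infty(t\|\overline W\|_\infty)^k/k!$. Thus $q_t(f)$ is proportional to
$\E[G_tf(x_t)]$, and $q_t=\hat q_t$.
\end{remark}

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Normalization]\label{lem:norm}
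Let $J$ be a nonnegative kernel whose mass $j(x)=J(x,\R^n)$ satisfies
$0<j\le M$. For all probability measures $P$ and $Q$,
\[
\TV\big(\Phi_J(P),\Phi_J(Q)\big)\le\frac{M}{P(j)}\,\TV(P,Q).
\]
\end{lemma}

\begin{proof}
Fix a Borel set $A$, and put $a=\Phi_J(Q)(A)$ and $f=J(\cdot,A)-aj$. Then
$Q(f)=0$, and $f$ takes values in $[-aM,(1-a)M]$, an interval of length $M$.
Hence
\[
|\Phi_J(P)(A)-a|=\frac{|P(f)-Q(f)|}{P(j)}\le\frac M{P(j)}\,\TV(P,Q).\qedhere
\]
\end{proof}

\begin{lemma}[Error of the prior]\label{lem:energy}
Under Assumptions~\ref{a:mom} and~\ref{a:score},
$\TV(p_0,\hat p)\le\frac12\sqrt{\gE}$, where
$\gE=m_2^2/T^2+T^2\epsilon_s^2$.
\end{lemma}

\begin{proof}
Under $\PP$, let $w$ be a Brownian motion on $[-1,T]$ with $w_{-1}=0$, and let
$\hat x$ solve \eqref{eq:learned} from $\hat x_0=Tw_0$. Let $\xi\sim p_0$ be
independent of $w$ and known at time $-1$. Define
\[
u_t=\begin{cases}\xi/T,&-1\le t<0,\\
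V(t)\,(S-\phi)(\hat x_t,t),&0\le t<T.\end{cases}
\]
The energy $\int_{-1}^t|u_r|^2\dif r$ is finite and continuous for $t<T$. Fix
$k>0$, and let $\tau$ be the first time it reaches $k$, or $T$ if there is no
such time. Apply Girsanov's theorem to $u_t1_{\{t\le\tau\}}$ to obtain $\PP'$
and $w'$.

Under $\PP'$, the variable $z_0=\xi+Tw'_0$ has law $p_T$. Let $z$ solve
\eqref{eq:exact} from $z_0$, driven by $w'$. On $\{\tau\ge0\}$ we have
$z_0=Tw_0=\hat x_0$, and up to time $\tau$,
\[
\dif\hat x_t=V^2\phi(\hat x_t,t)\,\dif t+V(\dif w'_t+u_t\,\dif t)
=V^2S(\hat x_t,t)\,\dif t+V\dif w'_t .
\]
So $\hat x=z$ on $[0,\tau]$. Since $z_t\sim p_{T-t}$ under $\PP'$, the two
assumptions give
\[
\E'\int_{-1}^\tau|u_t|^2\dif t
\le\frac{\E'|\xi|^2}{T^2}+\int_0^TV^2\,\E'|(S-\phi)(z_t,t)|^2\,\dif t\le\gE .
\]
Markov's inequality yields $\PP'(\tau<T)\le\gE/k$, and Pinsker's yields
$\TV(\PP',\PP)\le\frac12\sqrt\gE$. Now $z_T\sim p_0$ under $\PP'$ and
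$\hat x_T\sim\hat p$ under $\PP$. Therefore
\[
\TV(p_0,\hat p)\le\PP'(z_T\ne\hat x_T)+\TV(\PP',\PP)
\le\gE/k+\tfrac12\sqrt\gE .
\]
Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The kernels $L$ and $K$ have masses $e^{-\mu}\le e^{-C_y^{(1)}}$ and $h$. By
\eqref{eq:three} and two applications of Lemma~\ref{lem:norm},
\begin{align*}
\TV(q_y,\hat q_T)
&\le\TV\big(\Phi_L(p_0),\Phi_L(\hat p)\big)
+\TV\big(\Phi_K(\pi),\Phi_K(\nu)\big)\\
&\le\kappa_y\,\TV(p_0,\hat p)+\frac{\sup h}{\pi(h)}\,\epsilon_I .
\end{align*}
If $\sup h=\infty$, the estimate of the second term is trivial: either
$\nu=\pi$ or the right side is infinite. Lemma~\ref{lem:energy} now gives the
stated bound.

Under Assumption~\ref{a:W} we have $|\log G_T|\le B_yT^2/2$, so
$\sup h/\pi(h)\le e^{B_yT^2}$. In general, Lemma~\ref{lem:conj} gives
$0<h\le e^{\alpha_0\mu-C_y^{(1)}}$. Thus $0<\pi(h)<\infty$, and $h$ is bounded
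if $\alpha_0=0$ or $\mu$ is bounded. Finally, $T^2=m_2/\epsilon_s$ gives
$\gE=2m_2\epsilon_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:particles}}

\begin{proof}
Put $b_i=G^{(i)}_t/\E G_t$ and $\bar b=\frac1N\sum_ib_i$. By
Lemma~\ref{lem:weights}, the pairs $(x^{(i)}_t,b_i)$ are i.i.d.\ with law
$\gamma_t$, and $\beta^{(i)}_t=b_i/\bar b$. By the law of large numbers, their
empirical measure $\tilde\gamma^N$ satisfies
$\E\gW_2^2(\tilde\gamma^N,\gamma_t)\to0$. Matching particles by index gives
\[
\gW_2^2(\gamma^N_t,\tilde\gamma^N)\le\Delta_N
:=\frac1N\sum_i\big(\beta^{(i)}_t-b_i\big)^2
=(1-\bar b)^2\,\frac1N\sum_i\big(\beta^{(i)}_t\big)^2 .
\]
It remains to show that $\E\Delta_N\to0$. Under Assumption~\ref{a:W}, all $b_i$
and $\beta^{(i)}_t$ are at most $e^{B_yT^2}$. Since $\E b_i=1$, we get
\[
\E\Delta_N\le e^{2B_yT^2}\,\mathrm{Var}(\bar b)\le e^{3B_yT^2}/N .
\]
This proves the theorem under the source's hypotheses.

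In general, let $v=\E b_1^2<\infty$. By symmetry, the strong law and dominated
convergence,
\[
\E\big[\Delta_N;\ \bar b\ge\tfrac12\big]
=\E\big[b_1^2(1/\bar b-1)^2;\ \bar b\ge\tfrac12\big]\longrightarrow0 .
\]
On $\{\bar b<\frac12\}$ we have $\Delta_N\le N$, because the weights
$\beta_t^{(i)}$ are positive and sum to $N$. The inequality
$e^{-r}\le1-r+r^2/2$ for $r\ge0$ gives, with $\theta=1/(2v)$,
\[
\PP\big(\bar b<\tfrac12\big)\le\big(e^{\theta/2}\,\E e^{-\theta b_1}\big)^N
\le e^{N(-\theta/2+\theta^2v/2)}=e^{-N/(8v)} .
\]
So this event contributes at most $Ne^{-N/(8v)}\to0$.
\end{proof}

\end{document}
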